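# The Minimal Penalty for Estimating the Order of a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized maximum likelihood estimation of the state dimension of a linear Gaussian hidden Markov model from one trajectory of length $n$. The classical consistency theorems keep the poles of every candidate predictor a fixed distance inside the unit circle, and they conclude that a penalty of order $\log\log n$ suffices. We remove this restriction and show that the conclusion changes. With $m$ surplus states, the maximized log-likelihood ratio is almost surely $\lfloor m/2\rfloor\log n+O(\log\log n)$. This holds in every output dimension, and the true system may have poles and zeros on the unit circle. The minimal penalty is therefore $\frac12\log n$ per state. The Bayesian information criterion (BIC) is strongly consistent without a stability margin, while every criterion of Hannan–Quinn type eventually overfits. The range of candidate orders may grow as $o(\log n/\log\log n)$, which is optimal up to the iterated logarithm when the initial state is fitted. We extend the fixed-order result to the exact stationary likelihood, to ARMA models and to non-Gaussian noise.

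**Keywords:** order estimation, linear dynamical systems, hidden Markov models, BIC, minimal penalties

## 1 Introduction

A linear dynamical system explains a time series by a hidden state that evolves linearly and is observed in noise. It is the standard hidden Markov model with a continuous state, and it includes the ARMA models. The dimension of the state, called the *order*, is usually chosen by maximizing a penalized likelihood.

The penalty must exceed the likelihood that surplus states can gain by fitting noise. A larger penalty makes real states harder to detect, so one wants the smallest penalty that works. Three lines of work bear on this question: (i) order estimation for linear systems, (ii) minimal penalties in other model classes, and (iii) the detection of hidden periodicities.

**Linear systems.** Hannan and Quinn (1979) showed that a penalty of order $\log\log n$ gives strong consistency for autoregressions. Hannan (1980, 1981) proved consistency theorems for ARMA and state space models, covering this penalty and the BIC of Schwarz (1978); see also Hannan and Deistler (1988). These theorems keep the moving average zeros of all candidates, that is, the poles of their predictors, a fixed distance from the unit circle. The limit laws of Veres (1987) and Dacunha-Castelle and Gassiat (1999) also use restricted parameter sets. Hannan (1982) observed that without the restriction the likelihood ratio of ARMA(1,1) against white noise diverges. Unit roots in the true system have been treated for autoregressions (Pötscher, 1989) and for regression-based order estimators (Huang and Guo, 1990).

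**Minimal penalties.** Csiszár and Shields (2000) proved that BIC estimates the order of a Markov chain without a prior bound, and asked for the smallest consistent penalty. The rate $\log\log n$ was obtained for Markov chains by van Handel (2011) and for location mixtures by Gassiat and van Handel (2013). The latter authors argue that prior bounds on the order and on the parameters should be avoided. They identify a breakdown of ergodicity as the obstacle for hidden Markov models. For those models, see Gassiat and Boucheron (2003), Yonekura et al. (2021) and the recent preprint arXiv:2612.43516.

**Hidden periodicities.** The largest periodogram ordinate of white noise is about $\log n$ (An et al., 1983; Davis and Mikosch, 1999). For this reason, counting the sinusoids in a regression requires a penalty of order $\log n$ (Quinn, 1989; Kavalieris and Hannan, 1994).

**Our work.** A stability margin is prior knowledge about the unknown system, and it is not part of the definition of BIC. To our knowledge, it has remained open whether BIC is consistent for linear systems without such a margin, and what the minimal penalty then is. We answer both questions by finding the almost sure growth of the unrestricted likelihood ratio.

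**Comparison.** Our results differ from the classical theory in three ways. (i) The candidates have no stability margin and no bound on their coefficients. (ii) The true system may have poles and zeros on the unit circle, of any multiplicity. (iii) The minimal penalty has a different order of magnitude, and we obtain its constant. We assume independent noise, whereas parts of the classical theory allow martingale differences.

**Proof approach.** Two surplus states can form an oscillator tuned to the largest periodogram ordinate, which gains $\log n$. The main work is to show that no other use of the surplus states does better. We write the log-likelihood ratio as a martingale minus half its predictable variation, indexed by solutions of linear recurrences. We then cover this index set. A complex pair of poles near the unit circle contributes a factor $n$ to the covering number, and every other parameter contributes a power of $\log n$. Finally, a competitive model must reproduce the poles of the true predictor, so only its surplus poles contribute factors of $n$.

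### 1.1 Contributions

1. We prove that $m$ surplus states gain $\lfloor m/2\rfloor\log n+O(\log\log n)$ almost surely.
2. We deduce that the threshold for strong consistency is $\frac12\log n$ per state. BIC lies above this threshold and the Hannan–Quinn criterion lies below it.
3. We bound the gain uniformly over growing orders. With a fitted initial state, we show that it becomes at least quadratic in the order, so BIC fails if the search range grows faster than $\log n$.
4. We extend the fixed-order result to the stationary likelihood, to ARMA$(p,q)$ models and to noise with more than four moments. For ARMA models the minimal penalty is exactly half of BIC.

### 1.2 Organization

Sec. 2 sets up the problem. Secs. 3–5 state the results for the three likelihood setups, Sec. 6 treats non-Gaussian noise, and Sec. 7 concludes. App. A lists the facts about linear systems that we use. Apps. B–E contain the proofs.

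### 1.3 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\rho(\cdot)$ for the spectral radius. A sequence $(g_t)_{t\ge0}$ is identified with the power series $g(z)=\sum_t g_tz^t$. For vector sequences, $\langle f,g\rangle_n=\sum_{t<n}f_t^\top g_t$ and $\|g\|_n^2=\langle g,g\rangle_n$. For a square matrix $F$, we set $q_F(z)=\det(I-zF)$.

"Eventually" means almost surely for all sufficiently large $n$. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the true system. It depends on the candidate order only in arguments where that order is fixed.

## 2 Problem Formulation

### 2.1 System Model

We observe $Y_0,\dots,Y_{n-1}\in\mathbb R^s$ from a system in innovations form,
$$X_{t+1}=A^*X_t+K^*\varepsilon_t,\qquad Y_t=C^*X_t+\varepsilon_t .$$
The state has dimension $k^*\ge0$, and $X_0$ is arbitrary. With $F^*=A^*-K^*C^*$, the state satisfies $X_{t+1}=F^*X_t+K^*Y_t$.

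**Assumption 1.** The triple $(A^*,K^*,C^*)$ is minimal, that is, controllable and observable. Moreover, $\rho(A^*)\le1$ and $\rho(F^*)\le1$.

**Assumption 2.** The $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma^*)$ with $\Sigma^*\succ0$.

Every stationary linear Gaussian hidden Markov model with a positive definite spectral density has such a representation (App. A). Integrated, cointegrated, seasonal and overdifferenced processes are also allowed. Assumption 1 holds throughout, and Assumption 2 is relaxed in Sec. 6.

### 2.2 The Order Estimation Setup

**Definition 1.** The set $\Theta_k$ consists of all $\theta=(F,K,C,x)$ with $F\in\mathbb R^{k\times k}$, $K\in\mathbb R^{k\times s}$, $C\in\mathbb R^{s\times k}$, $x\in\mathbb R^k$ and $\rho(F)\le1$. The residuals of $\theta$ are given by
$$\hat x_0=x,\qquad \hat x_{t+1}=F\hat x_t+KY_t,\qquad r_t=Y_t-C\hat x_t .$$
Up to an additive constant, the log-likelihood is
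$$\ell_n(\theta,\Sigma)=-\frac n2\log\det\Sigma-\frac12\sum_{t<n}r_t^\top\Sigma^{-1}r_t .$$

The eigenvalues of $F$ are the *poles* of the predictor. The only constraint on a candidate is that its predictor is not exponentially unstable. Let $\ell_n^*$ be the log-likelihood at $(F^*,K^*,C^*,X_0)$ and $\Sigma^*$.

**Definition 2.** The maximized log-likelihood ratio is
$$\Lambda_n(k)=\sup_{\theta\in\Theta_k,\ \Sigma\succ0}\ell_n(\theta,\Sigma)-\ell_n^* .$$
Given a penalty per state $\varpi_n$ and a cutoff $\bar k_n$, the estimator $\hat k_n$ is the smallest maximizer of $\Lambda_n(k)-k\varpi_n$ over $0\le k\le\bar k_n$. It is *strongly consistent* if $\hat k_n=k^*$ eventually.

We consider penalties with $0\le\varpi_n=o(n^{1/4})$. Each state adds $2s$ identifiable parameters. BIC therefore has $\varpi_n=s\log n$, or $(s+\frac12)\log n$ if the initial state is counted. The Hannan–Quinn criterion takes $\varpi_n$ proportional to $\log\log n$.

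## 3 Main Results for the Fitted Initial State Setup

### 3.1 Sample Path Behavior of the Likelihood Ratio

We begin with a fixed candidate order.

**Theorem 1.** For every fixed $k$, the following hold.

1. (Underfitting) If $k<k^*$, then $\Lambda_n(k)\le-n^{1/4}$ eventually.
2. (Overfitting) If $k\ge k^*$, then almost surely
$$\Lambda_n(k)=\Big\lfloor\frac{k-k^*}{2}\Big\rfloor\log n+O(\log\log n).$$

See App. B.2 for the proof. The leading term depends only on the number of surplus states. The next theorem lets the order grow with $n$.

**Theorem 2.** The following hold.

1. (Uniform upper bound) There is a constant $c$ such that eventually, for all $k\le\log n$,
$$\Lambda_n(k)\le\frac k2\log n+c(k+1)^2\log\log n .$$
2. (Quadratic lower bound) There is an absolute constant $c_0>0$ such that, for any integers $m_n$ with $\log n\le m_n\le n^{1/3}$ for large $n$, eventually
$$\Lambda_n(k^*+m_n)\ge c_0m_n^2 .$$

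See App. B.3 for the proof.

### 3.2 Implication for Order Estimation

**Corollary 1.** Suppose that $\bar k_n=o(\log n/\log\log n)$ and that $\bar k_n\ge k^*+2$ for large $n$.

1. If $\liminf\varpi_n/\log n>\frac12$, then $\hat k_n$ is strongly consistent.
2. If $\limsup\varpi_n/\log n<\frac12$, then $\hat k_n>k^*$ eventually. If also $\bar k_n\to\infty$, then $\hat k_n\to\infty$ almost surely.

*Proof.* Since $\Lambda_n(k^*)\ge0$, Part 1 of Theorem 1 excludes all $k<k^*$.

For Part 1, choose $\eta>0$ with $\varpi_n\ge(\frac12+2\eta)\log n$ for large $n$. By Theorem 2, eventually $\Lambda_n(k)\le(\frac12+\eta)k\log n$ for all $1\le k\le\bar k_n$. This is less than $(k-k^*)\varpi_n$ for all $k$ above some constant $k_0$. Theorem 1 excludes the finitely many orders in $(k^*,k_0]$.

For Part 2, Theorem 1 shows that for each fixed $k\ge k^*$, the order $k+2$ eventually has a larger criterion than $k$. ∎

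Substituting the two standard penalties gives the following.

**Corollary 2.** With a cutoff as in Corollary 1, BIC is strongly consistent for every true system. The Hannan–Quinn criterion eventually overestimates the order of every true system, whatever its constant.

The cutoff cannot be enlarged by much.

**Corollary 3.** If $\varpi_n=O(\log n)$ and $\bar k_n/\log n\to\infty$, then $\hat k_n>k^*$ eventually.

*Proof.* Take $m_n=\lceil b\log n\rceil$, with $b\ge1$ so large that $c_0m_n\ge2\varpi_n$. By Part 2 of Theorem 2 and $\Lambda_n(k^*)=O(\log\log n)$, the order $k^*+m_n$ eventually beats $k^*$. Smaller orders are excluded as before. ∎

## 4 Main Results for the Stationary Likelihood Setup

For stationary data it is common to integrate out the initial state. Let $\Theta_k^\circ$ consist of all $(A,K,C,\Sigma)$ of order $k$ with $\rho(A)<1$, $\rho(A-KC)<1$ and $\Sigma\succ0$. For $\vartheta\in\Theta_k^\circ$, let $p_\vartheta$ be the density of $n$ consecutive outputs of the corresponding stationary Gaussian process. If the true parameter $\vartheta^*$ lies in $\Theta^\circ_{k^*}$, define
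$$\Lambda_n^\circ(k)=\sup_{\vartheta\in\Theta_k^\circ}\log\frac{p_\vartheta(Y_0,\dots,Y_{n-1})}{p_{\vartheta^*}(Y_0,\dots,Y_{n-1})}.$$

**Theorem 3.** If $\rho(A^*)<1$ and $\rho(F^*)<1$, then Theorem 1 and Part 1 of Theorem 2 hold for $\Lambda_n^\circ$. Consequently, so do Corollaries 1 and 2.

See App. C for the proof.

**Remark 1.** Every candidate in $\Theta_k^\circ$ is strictly stable and has a strictly stable predictor. The term of order $\log n$ thus arises from the absence of a *uniform* margin. It does not require boundary models or a fitted initial state.

## 5 Main Results for the ARMA Setup

Let $s=1$, and let the true transfer function be $b^*/a^*$. Here $a^*$ and $b^*$ are coprime polynomials of degrees $p^*$ and $q^*$, with constant term one and no zeros in the open unit disc.

A candidate of order $(p,q)$ has residuals
$$r(z)=\frac{a(z)Y(z)-\pi(z)}{b(z)} .$$
The polynomials satisfy $\deg a\le p$, $\deg b\le q$ and $a(0)=b(0)=1$, and $b$ has no zeros in the open unit disc. The polynomial $\pi$, of degree less than $\max(p,q)$, represents the initial conditions. Let $\Lambda_n(p,q)$ be the maximized log-likelihood ratio.

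**Theorem 4.** Fix $(p,q)$ and let $m=\min(p-p^*,q-q^*)$.

1. If $m<0$, then $\Lambda_n(p,q)\le-n^{1/4}$ eventually.
2. If $m\ge0$, then $\Lambda_n(p,q)=\lfloor m/2\rfloor\log n+O(\log\log n)$ almost surely.

If $a^*b^*$ has no zeros on the unit circle, the same holds for the exact likelihood over all stationary invertible ARMA$(p,q)$ models.

See App. D for the proof.

**Corollary 4.** Select $(p,q)$ with penalty $\alpha(p+q)\log n$ from a finite set containing $(p^*,q^*)$ and $(p^*+2,q^*+2)$. The selection is eventually correct if $\alpha>\frac14$, and eventually wrong if $\alpha<\frac14$. BIC has $\alpha=\frac12$.

*Proof.* For $m\ge0$ we have $\lfloor m/2\rfloor\le\frac14(p-p^*+q-q^*)$, with equality at $(p^*+2,q^*+2)$. Apply Theorem 4. ∎

## 6 Extension to Non-Gaussian Noise

We keep the Gaussian criteria and change the law of the data.

**Theorem 5.** Replace Assumption 2 by the following: the $\varepsilon_t$ are i.i.d. with mean zero, covariance $\Sigma^*\succ0$, and $\mathbb E|\varepsilon_0|^\kappa<\infty$ for some $\kappa>4$. Then Theorem 1, its counterpart for $\Lambda_n^\circ$, and Theorem 4 remain true. In particular, the minimal penalties are unchanged for bounded search ranges.

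See App. E for the proof.

## 7 Conclusion

Without a stability margin, each pair of surplus states in a linear dynamical system gains $\log n$ in log-likelihood. This determines the minimal penalty, proves the strong consistency of BIC, and shows that the classical $\log\log n$ rate depends on the margin.

Some finer questions remain. We do not decide the borderline case $\varpi_n\sim\frac12\log n$. With a fitted initial state, a factor $\log\log n$ separates the cutoffs that we prove to work from those that we prove to fail. The quadratic lower bound uses the fitted initial state, so the stationary likelihood may tolerate larger cutoffs.

## References

- H.-Z. An, Z.-G. Chen and E. J. Hannan (1983). The maximum of the periodogram. *J. Multivariate Anal.* 13.
- B. D. O. Anderson and J. B. Moore (1979). *Optimal Filtering.* Prentice-Hall.
- arXiv:2612.43516. Bayesian information criterion for general hidden Markov models: consistency and optimal error exponents. Preprint.
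- S. Chatterjee (2006). A generalization of the Lindeberg principle. *Ann. Probab.* 34.
- V. Chernozhukov, D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.
- I. Csiszár and P. C. Shields (2000). The consistency of the BIC Markov order estimator. *Ann. Statist.* 28.
- D. Dacunha-Castelle and E. Gassiat (1999). Testing the order of a model using locally conic parametrization: population mixtures and stationary ARMA processes. *Ann. Statist.* 27.
- R. A. Davis and T. Mikosch (1999). The maximum of the periodogram of a non-Gaussian sequence. *Ann. Probab.* 27.
- E. Gassiat and S. Boucheron (2003). Optimal error exponents in hidden Markov models order estimation. *IEEE Trans. Inform. Theory* 49.
- E. Gassiat and R. van Handel (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* 59.
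- W. Gautschi (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford University Press.
- E. J. Hannan (1980). The estimation of the order of an ARMA process. *Ann. Statist.* 8.
- E. J. Hannan (1981). Estimating the dimension of a linear system. *J. Multivariate Anal.* 11.
- E. J. Hannan (1982). Testing for autocorrelation and Akaike's criterion. *J. Appl. Probab.* 19A.
- E. J. Hannan and M. Deistler (1988). *The Statistical Theory of Linear Systems.* Wiley.
- E. J. Hannan and B. G. Quinn (1979). The determination of the order of an autoregression. *J. Roy. Statist. Soc. B* 41.
- D. Huang and L. Guo (1990). Estimation of nonstationary ARMAX models based on the Hannan–Rissanen method. *Ann. Statist.* 18.
- T. Kailath (1980). *Linear Systems.* Prentice-Hall.
- L. Kavalieris and E. J. Hannan (1994). Determining the number of terms in a trigonometric regression. *J. Time Ser. Anal.* 15.
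- B. M. Pötscher (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. *Ann. Statist.* 17.
- B. G. Quinn (1989). Estimating the number of terms in a sinusoidal regression. *J. Time Ser. Anal.* 10.
- G. Schwarz (1978). Estimating the dimension of a model. *Ann. Statist.* 6.
- M. Simchowitz, H. Mania, S. Tu, M. I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT.*
- P. Turán (1984). *On a New Method of Analysis and Its Applications.* Wiley.
- R. van Handel (2011). On the minimal penalty for Markov order estimation. *Probab. Theory Related Fields* 150.
- S. Veres (1987). Asymptotic distributions of likelihood ratios for overparametrized ARMA processes. *J. Time Ser. Anal.* 8.
- S. Yonekura, A. Beskos and S. S. Singh (2021). Asymptotic analysis of model selection criteria for general hidden Markov models. *Stochastic Process. Appl.* 132.

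## Appendix A. Background on Linear Systems

The *whitening filter* of a triple $(F,K,C)$ of order $k$ is
$$W(z)=I-zC(I-zF)^{-1}K .$$
The true filter $W^*$ has inverse $H^*(z)=I+zC^*(I-zA^*)^{-1}K^*$. The triple $(F^*,K^*,C^*)$ is minimal, because output feedback preserves controllability and observability. We use four standard facts.

**(A1)** For every minor $w$ of $W$, the product $q_Fw$ is a polynomial of degree at most $k$. Indeed, by the Schur complement formula, $q_Fw$ is a minor of $\begin{pmatrix}I-zF&zK\\C&I\end{pmatrix}$. Only $k$ rows of this matrix depend on $z$, and they are affine in $z$.

**(A2)** For a minimal triple, $\det(\zeta I-F)$ is the least common denominator of all minors of $W(1/\zeta)$ (Kailath, 1980, Ch. 6).

**(A3)** Let $a,b$ be real polynomials of degree at most $k$ with constant term one. The observer canonical form is a triple of order $k$ with $W=a/b$ and $q_F=b$. Its free responses $C(I-zF)^{-1}x$ are exactly the series $\pi/b$ with $\deg\pi<k$ (Kailath, 1980, Ch. 2).

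**(A4)** Consider a stable linear system of order $k$ driven by Gaussian white state and observation noise. If its stationary output has a positive definite spectral density on the unit circle, then that output has the law of a model in $\Theta_k^\circ$. This is the steady-state Kalman filter representation (Anderson and Moore, 1979, Ch. 9), padded with unused states if necessary.

## Appendix B. Proofs for the Fitted Initial State Setup

Replacing $Y_t$ by $(\Sigma^*)^{-1/2}Y_t$ leaves all likelihood ratios unchanged, so we assume $\Sigma^*=I$. Throughout, $N$ is the power of two with $N/2<n\le N$, and
$$L=\log N,\qquad d=k+k^*+1 .$$

### B.1 Preliminary Results

#### B.1.1 Martingale Decomposition

A *spectrum* of size $k$ is a multiset $\lambda$ of $k$ points in the closed unit disc that is invariant under conjugation. Let $\mathcal V(\lambda)$ be the real vector space of pairs $\xi=(E,v)$, where $E$ is an $s\times s$ series with $E_0=0$, $v$ is an $\mathbb R^s$-valued series, and every entry has the form
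$$\frac{\pi(z)}{q_{A^*}(z)\prod_{i}(1-\lambda_iz)},\qquad \pi\text{ real},\quad\deg\pi<d .$$
Its dimension is at most $(s^2+s)d$. Let $\mathcal V_k$ be the union of these spaces over all spectra of size $k$. Differences of elements of $\mathcal V_k$ lie in $\mathcal V_{2k}$. Define
$$u(\xi)=E\varepsilon+v,\qquad G_n(\xi)=\langle\varepsilon,u(\xi)\rangle_n-\tfrac12\|u(\xi)\|_n^2,$$
$$\|\xi\|^2=N\sum_{t<N}|E_t|^2+\sum_{t<N}|v_t|^2 .$$

**Lemma 1.** For every $\theta\in\Theta_k$ there is $\xi_\theta=(E,v)\in\mathcal V(\operatorname{spec}F)$ with $E=I-WH^*$ and $r=\varepsilon-u(\xi_\theta)$. Hence $\ell_n(\theta,I)-\ell_n^*=G_n(\xi_\theta)$. Moreover, for every deterministic $\xi$ and $y>0$,
$$\mathbb P\big(\sup\nolimits_nG_n(\xi)\ge y\big)\le e^{-y}.\tag{1}$$

*Proof.* We have $r=WY-C(I-zF)^{-1}x$ and $Y=H^*\varepsilon+C^*(I-zA^*)^{-1}X_0$. So we may take
$$v=C(I-zF)^{-1}x-WC^*(I-zA^*)^{-1}X_0 .$$
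All entries of $E$ and $v$ have denominator $q_Fq_{A^*}$ and a numerator of degree at most $k+k^*$.

For deterministic $\xi$, the sequence $u(\xi)$ is predictable because $E_0=0$. Thus $\exp G_n(\xi)$ is a martingale of mean one, and (1) is Ville's inequality. ∎

#### B.1.2 Two Properties of Linear Recurrences

The first property is an elementary extrapolation inequality in the spirit of Turán (1984).

**Lemma 2.** Let $g$ be an entry of an element of $\mathcal V_k$. For all integers $M,h\ge1$,
$$\sum_{t<M}g_t^2\le\big(2\lceil M/h\rceil\big)^{2d}\sum_{t<dh}g_t^2 .$$

*Proof.* The sequence $g$ satisfies a recurrence with characteristic polynomial $\prod_{i\le d}(\zeta-\mu_i)$, where $|\mu_i|\le1$. This polynomial divides $\prod_i(\zeta^h-\mu_i^h)$. Hence, for $0\le a<h$, the subsequence $(g_{a+ih})_i$ has generating function $\pi(z)/\prod_i(1-\mu_i^hz)$ with $\deg\pi<d$.

By Young's inequality, the $\ell^2$ norm of $\pi$ is at most $2^d$ times that of the first $d$ terms of the subsequence. Each division by a factor $1-\mu_i^hz$ multiplies the $\ell^2$ norm of the first $\lceil M/h\rceil$ coefficients by at most $\lceil M/h\rceil$. Square and sum over $a$. ∎

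The second property is a covering bound. Fix $\rho_0\in(0,1)$ larger than the modulus of every eigenvalue of $F^*$ in the open unit disc. Given $R\ge1$, call a point of the closed disc *free* if it satisfies all of the following:

- it is not real;
- its modulus exceeds $\rho_0$;
- its distance from every eigenvalue of $F^*$ on the unit circle exceeds $R^3/N$.

Let $\mathcal V_{k,j}(R)$ be the union of the spaces $\mathcal V(\lambda)$ over spectra of size $k$ with at most $j$ conjugate pairs of free points. For $j=\lfloor k/2\rfloor$ this is all of $\mathcal V_k$.

**Lemma 3.** For $0<\delta<1$, the set $\{\xi\in\mathcal V_{k,j}(R):\|\xi\|\le R\}$ has a deterministic $\delta$-net whose points lie in $\mathcal V_k$ and have norm at most $2R$. The logarithm of its size is at most
$$jL+cd\log(2dLR/\delta).$$

*Proof.* Put $w(\mu)=\max(1-|\mu|,1/N)$ and $\gamma=\delta/(4dR)$. Suppose two spectra satisfy $|\lambda_i-\lambda_i'|\le\gamma w(\lambda_i')$ for all $i$. Multiplication by the real series
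$$\prod_i\frac{1-\lambda_iz}{1-\lambda_i'z}=\prod_i\Big(1+\frac{(\lambda_i'-\lambda_i)z}{1-\lambda_i'z}\Big)$$
maps $\xi\in\mathcal V(\lambda)$ to some $\xi'\in\mathcal V(\lambda')$. The first $N$ coefficients of each fraction on the right have $\ell^1$ norm at most $\gamma$. If $\|\xi\|\le R$, Young's inequality gives
$$\|\xi-\xi'\|\le\big((1+\gamma)^k-1\big)R\le\delta/2 .$$

We now count the points $\lambda_i'$ needed, rounding real points to real points and conjugate pairs together.

- The annulus on which $w$ is of order $2^{-i}$ needs $c2^i/\gamma^2$ points. Summing over $2^i\le N$, the whole disc needs $cN/\gamma^2$ points.
- The real segment needs $cL/\gamma$ points.
- The disc of radius $\rho_0$ and the neighborhoods of radius $R^3/N$ need $cR^6/\gamma^2$ points.

Thus $N^j(cLR/\gamma)^{cd}$ spectra $\lambda'$ suffice. In each space $\mathcal V(\lambda')$, the ball of radius $2R$ has a $\delta/2$-net of size at most $(cR/\delta)^{(s^2+s)d}$. ∎

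#### B.1.3 Uniform Concentration

The lower bound in the next lemma uses a blockwise small-ball argument, as in Simchowitz et al. (2018).

**Lemma 4.** Eventually, for all $k\le2L$ and $\xi\in\mathcal V_k$,
$$L^{-15d}\|\xi\|\le\|u(\xi)\|_n\le L^5\|\xi\|,\qquad|\langle\varepsilon,u(\xi)\rangle_n|\le L^5\|\xi\| .$$

*Proof.* Fix $\xi=(E,v)$ and write $u=u(\xi)$. We first show that, except with probability $e^{-cL^3}$,
$$\|u\|_N\le2L^{3/2}\|\xi\|,\qquad\max_{n\le N}|\langle\varepsilon,u\rangle_n|\le2L^4\|\xi\|,\qquad\|u\|_{N/2}\ge L^{-14d}\|\xi\|.\tag{2}$$
By homogeneity, assume $\|\xi\|=1$. Then $\|u\|_N$ is a 1-Lipschitz function of $\varepsilon$ with mean at most one. Gaussian concentration gives the first bound. The second follows from the first and from (1), applied to $\pm\xi$ with $y=L^3$.

For the third bound, let $J=\lceil L^3\rceil$ and $h=\lfloor N/(4dJ)\rfloor$. For large $N$ we have $2\lceil N/h\rceil\le L^5$ and $dh\ge N/L^4$. The interval $[0,N/2)$ contains $J$ disjoint blocks of length $2dh$. Given the noise before a block, the restriction $U$ of $u$ to that block is a Gaussian vector. By Lemma 2, its total variance is at least
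$$dh\sum_{t<dh}|E_t|^2\ge L^{-14d}\|(E,0)\|^2 .$$
Every Gaussian vector satisfies $\mathbb E|U|^4\le3(\mathbb E|U|^2)^2$. By the Paley–Zygmund inequality, $|U|^2$ is at least half of the displayed quantity with conditional probability at least $1/12$. So, except with probability $e^{-J/12}$,
$$\|(E,0)\|\le2L^{7d}\|u\|_{N/2}.$$
Lemma 2 and the first bound in (2), applied to $(E,0)$, also give
$$\|(0,v)\|\le L^{5d}\|v\|_{N/2}\le L^{5d}\big(\|u\|_{N/2}+2L^{3/2}\|(E,0)\|\big).$$
The last two displays imply the third bound in (2).

Now apply Lemma 3 with $R=1$, $j=\lfloor k/2\rfloor$ and $\delta=N^{-2}L^{-14d}$. The net has size $\exp O(L^2\log L)$. By a union bound and the Borel–Cantelli lemma, (2) eventually holds on these nets for all $k\le2L$.

Eventually $\|\varepsilon\|_N^2\le2sN$. The Cauchy–Schwarz inequality then gives $\|u(\xi)\|_N\le c\sqrt N\|\xi\|$ and $|\langle\varepsilon,u(\xi)\rangle_n|\le cN\|\xi\|$ for every pair $\xi$. Applying these bounds to the difference between a unit vector and its net point completes the proof. ∎

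From now on, set
$$R=L^{36d}.$$
Lemma 4 implies that eventually, for $k\le L$ and $\xi\in\mathcal V_k$,
$$\|\xi\|\ge R\quad\Longrightarrow\quad G_n(\xi)\le L^5\|\xi\|-\tfrac12L^{-30d}\|\xi\|^2\le-\|\xi\|^2/R.\tag{3}$$

**Lemma 5.** Eventually, for all $k\le L$ and $0\le j\le k/2$,
$$\sup_{\xi\in\mathcal V_{k,j}(R)}G_n(\xi)\le jL+cd^2\log L .$$

*Proof.* By (3), we may restrict to $\|\xi\|\le R$. Take the net $\mathcal N$ of Lemma 3 with $\delta=L^{-10}/R$, so that $\log|\mathcal N|\le jL+cd^2\log L$. If $\xi'$ is the net point of $\xi$, Lemma 4 gives
$$|G_n(\xi)-G_n(\xi')|\le|\langle\varepsilon,u(\xi-\xi')\rangle_n|+\tfrac12\|u(\xi-\xi')\|_n\|u(\xi+\xi')\|_n\le2 .$$
By (1), the probability that $G_n(\xi')\ge\log|\mathcal N|+4\log L$ for some $n$ and some $\xi'\in\mathcal N$ is at most $L^{-4}$. There are $O(L^2)$ pairs $(k,j)$, and $L^{-2}$ is summable over powers of two $N$. Apply the Borel–Cantelli lemma. ∎

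#### B.1.4 The Unknown Covariance

**Lemma 6.** Eventually, for all $k\le L$ and $\theta\in\Theta_k$,
$$\sup_\Sigma\ell_n(\theta,\Sigma)-\ell_n^*\le\max\{G_n(\xi_\theta),-n^{1/3}\}+c\log\log n .$$

*Proof.* Let $S=\sum_{t<n}r_tr_t^\top$ and $S_0=\sum_{t<n}\varepsilon_t\varepsilon_t^\top$. By the law of the iterated logarithm, $S_0/n=I+O(\sqrt{\log\log n/n})$, with a deterministic constant.

Lemma 5 gives $G_n\le L^3$ on $\mathcal V_k$. For a unit vector $e$ we have $ee^\top\xi_\theta\in\mathcal V_k$, and hence
$$e^\top(S_0-S)e=2G_n(ee^\top\xi_\theta)\le2L^3 .$$
Therefore $S=S_1+P$, where $S_1=S_0-2L^3I$, $P\succeq0$ and $\operatorname{tr}P=2(sL^3-G_n(\xi_\theta))$. Write $G^+=\max\{G_n(\xi_\theta),-n^{1/3}\}$. Then
$$\frac n2\log\det S\ge\frac n2\log\det S_1+\frac n2\log\Big(1+\frac{2(sL^3-G^+)}{\lambda_{\max}(S_1)}\Big)=\frac n2\log\det S_0-G^++o(1).$$
Finally, $\sup_\Sigma\ell_n(\theta,\Sigma)=-\frac n2\log\det(S/n)-\frac{ns}2$ and $\ell_n^*=-\frac12\operatorname{tr}S_0$. The remaining term is
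$$\frac n2\big[\operatorname{tr}(S_0/n)-s-\log\det(S_0/n)\big]\le cn|S_0/n-I|^2\le c\log\log n .\qquad∎$$

#### B.1.5 Location of the Poles

This step is deterministic. The order $k$ is fixed, so $R$ is a fixed power of $L$.

**Lemma 7.** For all large $N$, the following hold.

1. If $k<k^*$, then $\|\xi_\theta\|^2\ge cN$ for all $\theta\in\Theta_k$.
2. If $k\ge k^*$ and $\|\xi_\theta\|\le R$, then $F$ has at most $k-k^*$ free eigenvalues.

*Proof.* **Step 1: limits.** Consider any sequence of pairs $(N,\theta)$ with $N\to\infty$ and $\sum_{t<N}|E_t|^2\to0$. Since $\rho(F)\le1$, we may pass to a subsequence along which the characteristic polynomials of $F$ converge to a monic polynomial $\chi$ of degree $k$.

The filters $W=(I-E)W^*$ converge to $W^*$ coefficientwise. Passing to the limit in (A1), we see that $\chi(\zeta)w^*(1/\zeta)$ is a polynomial for every minor $w^*$ of $W^*$. By (A2), $\det(\zeta I-F^*)$ divides $\chi$.

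This is impossible if $k<k^*$, which proves Part 1. It also shows that, for large $N$ and $\|\xi_\theta\|\le R$, the matrix $F$ has at least as many eigenvalues of modulus below $\rho_0$ as $F^*$ does.

**Step 2: the unit circle.** Let $\lambda^*$ be an eigenvalue of $F^*$ with $|\lambda^*|=1$ and algebraic multiplicity $\mu$. Put
$$z_\tau=(1-\tau)/\lambda^*,\qquad\tau_0=16R^2/N,\qquad\tau_1=R^3/N .$$
We claim that if $\|\xi_\theta\|\le R$, then $F$ has at least $\mu$ eigenvalues within $\tau_1$ of $\lambda^*$.

Let $\tau_0\le\tau\le2\tau_1$. By the Cauchy–Schwarz inequality, the terms with $t<N$ contribute at most $R/\sqrt{N\tau}\le\frac14$ to $|E(z_\tau)|$. By Lemma 2 with $h=\lfloor N/d\rfloor$, the terms with $iN\le t<(i+1)N$ contribute at most $c(i+1)^dRe^{-16R^2i}$. Hence $|E(z_\tau)|\le\frac12$ for large $N$.

Let $\wedge^lW$ denote the matrix of $l\times l$ minors of $W$. By (A2), there is an $l$ for which $\wedge^lW^*$ has a pole of order exactly $\mu$ at $1/\lambda^*$. We have $\wedge^lW=\wedge^l(I-E)\cdot\wedge^lW^*$, and the singular values of $I-E(z_\tau)$ lie in $[\frac12,\frac32]$. Therefore
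$$c^{-1}\tau^{-\mu}\le|{\wedge^lW(z_\tau)}|\le c\,\tau^{-\mu},\qquad\tau_0\le\tau\le2\tau_1.\tag{4}$$

By (A1), $P(\tau)=q_F(z_\tau)\cdot\wedge^lW(z_\tau)$ is a matrix polynomial in $\tau$ of degree at most $k$. Rescaling by $\tau_1$ and using the equivalence of norms on such polynomials, we find $\tau\in[\tau_1,2\tau_1]$ with $|P(\tau_0)|\le c|P(\tau)|$.

For an eigenvalue $\lambda$ of $F$,
$$\frac{|1-\lambda z_\tau|}{|1-\lambda z_{\tau_0}|}\le1+\frac{2\tau_1}{|1-\lambda z_{\tau_0}|}.$$
The last denominator is always at least $\tau_0$. It is at least $\tau_1/2$ when $|\lambda-\lambda^*|>\tau_1$. If $\nu$ eigenvalues lie within $\tau_1$ of $\lambda^*$, then (4) gives
$$\Big(\frac{\tau_1}{\tau_0}\Big)^\mu\le c\,\frac{|P(\tau_0)|}{|P(\tau)|}\cdot\frac{|q_F(z_\tau)|}{|q_F(z_{\tau_0})|}\le c\Big(\frac{\tau_1}{\tau_0}\Big)^\nu .$$
Since $\tau_1/\tau_0\to\infty$, we must have $\nu\ge\mu$ for large $N$.

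The regions used in the two steps are disjoint for large $N$. Together they contain at least $k^*$ eigenvalues of $F$, and none of these is free. ∎

### B.2 Proof of Theorem 1

#### B.2.1 Proof of Part 1

Lemma 7 and (3) give $G_n(\xi_\theta)\le-cN/R\le-n^{1/3}$ for all $\theta\in\Theta_k$, eventually. Apply Lemma 6. ∎

#### B.2.2 Proof of Part 2

Let $j=\lfloor(k-k^*)/2\rfloor$.

**Upper bound.** If $\|\xi_\theta\|\ge R$, then $G_n(\xi_\theta)\le0$ by (3). Otherwise $\xi_\theta\in\mathcal V_{k,j}(R)$ by Lemma 7. Lemmas 5 and 6 now give $\Lambda_n(k)\le j\log n+c\log\log n$.

**Lower bound.** Let $e_1$ be the first coordinate vector and let $\omega_l=2\pi l/n$ for $1\le l<n/2$. The sequences
$$\phi^l_t=\sqrt{2/n}\,\cos(\omega_lt)\,e_1,\qquad\psi^l_t=\sqrt{2/n}\,\sin(\omega_lt)\,e_1$$
are orthonormal for $\langle\cdot,\cdot\rangle_n$. Hence $Z_l=\langle\varepsilon,\phi^l\rangle_n$ and $Z_l'=\langle\varepsilon,\psi^l\rangle_n$ are independent standard Gaussians. By a union bound, eventually all of them are at most $\sqrt{6\log n}$ in absolute value.

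The number of indices $l$ with
$$Z_l^2/2\ge\log n-3\log\log n\tag{5}$$
is binomial with mean at least $c(\log n)^{5/2}$. By the Chernoff bound and the Borel–Cantelli lemma, eventually there is a set $\mathcal L$ of $j$ such indices.

The sequence $\sigma=\sum_{l\in\mathcal L}Z_l\phi^l$ can be written as $\sigma_t=DU^tx'$, where $U$ is a block diagonal matrix of $j$ plane rotations. The model
$$F=\operatorname{diag}(F^*,U),\qquad K=\begin{pmatrix}K^*\\0\end{pmatrix},\qquad C=(C^*\ \ D),\qquad x=\begin{pmatrix}X_0\\x'\end{pmatrix}$$
has order $k^*+2j\le k$ and residuals $\varepsilon-\sigma$. After padding with an unused state if necessary, it shows that
$$\Lambda_n(k)\ge\tfrac12\sum_{l\in\mathcal L}Z_l^2\ge j\log n-3j\log\log n .\qquad∎$$

### B.3 Proof of Theorem 2

#### B.3.1 Proof of Part 1

Apply Lemma 5 with $j=\lfloor k/2\rfloor$, and then Lemma 6. The constants in these lemmas do not depend on $k$. ∎

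#### B.3.2 Proof of Part 2

Let $l=\lfloor m_n/4\rfloor$, and let $\eta\in\mathbb R^n$ collect the first coordinates of $\varepsilon_0,\dots,\varepsilon_{n-1}$. We construct a filter with $4l$ states that never increases $|\eta|$ and shrinks a subspace of dimension at least $l^2$.

**Step 1: a tridiagonal form.** Let $T$ be the $n\times n$ matrix with $\frac12$ on the diagonal, ones below it and zeros above it. It represents multiplication by $\frac12\frac{1+z}{1-z}$. The matrix $B=T-\frac12\mathbf 1\mathbf 1^\top$ is skew-symmetric and skew-circulant. Its eigenvalues are
$$\frac{\mathrm i}{2}\cot\frac{(2a-1)\pi}{2n},\qquad a=1,\dots,n.\tag{6}$$

Let $f_0,\dots,f_{n-1}$ be the orthonormal polynomials on $\{0,\dots,n-1\}$. The matrix $T$ sends a monic polynomial of degree $i-1$ to a polynomial of degree $i$ with leading coefficient $1/i$. By skew-symmetry, $B$ is therefore tridiagonal in the basis $(f_i)$. In this basis $T$ differs from $B$ only in the $(0,0)$ entry.

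The squared norms of the monic orthogonal polynomials of degrees $i$ and $i-1$ have ratio $\frac{i^2(n^2-i^2)}{4(4i^2-1)}$. This is the recurrence coefficient of the discrete Chebyshev polynomials (Gautschi, 2004, Ch. 1). Consequently,
$$|f_i^\top Bf_{i-1}|=\frac12\sqrt{\frac{n^2-i^2}{4i^2-1}}\le\frac n{2i}.$$

Let $P_i$ be the projection onto the span of $f_i,\dots,f_{n-1}$, and let $B'$ be the compression of $B$ to the range of $P_{2l}$. Then $B'$ is skew-symmetric, with operator norm at most $\beta=n/(2l)$. By tridiagonality, every polynomial $p$ of degree at most $2l$ satisfies
$$P_{4l}\,p(T)=P_{4l}\,p(B')P_{2l}.\tag{7}$$

**Step 2: the filter.** Let $p$ be the real even polynomial of degree $2l$ with
$$p(\mathrm iy)=\cos\big(2l\arcsin(y/\beta)\big),\qquad|y|\le\beta .$$
It is a rescaled Chebyshev polynomial, and $p(\frac12)=\cosh\big(2l\operatorname{arsinh}\frac1{2\beta}\big)\ge1$. Set
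$$g(z)=p\Big(\frac12\,\frac{1+z}{1-z}\Big)\Big/p\Big(\frac12\Big).$$
Then $g(0)=1$, and $(1-z)^{4l}g(z)$ is a polynomial of degree at most $4l$. By (A3), $g$ has a realization of order $4l$ with all poles at one. Its free responses are all polynomial sequences of degree below $4l$.

Apply this filter to the first coordinate of the true residuals. The cascade has a block triangular matrix $F$, so it belongs to $\Theta_{k^*+4l}$. With the best initial state for the added block, its first residual coordinate is $P_{4l}\,p(T)\eta/p(\frac12)$. The other coordinates are unchanged.

**Step 3: the gain.** Let $Q$ be the real spectral projection of $B'$ for the eigenvalues $\pm\mathrm iy$ with $\beta/(8l)\le y\le\beta/(2l)$. For these $y$, the angle $2l\arcsin(y/\beta)$ lies in $[\frac14,\frac\pi2]$. Also $|p|\le1$ on the whole spectrum of $B'$. By (7),
$$|P_{4l}\,p(T)\eta|^2\le|\eta|^2-\sin^2(\tfrac14)\,|Q\eta|^2 .$$

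Since $l^2=o(n)$, formula (6) shows that $B$ has $(6/\pi+o(1))l^2$ eigenvalues $\mathrm iy$ with $y$ in this interval. By interlacing for the Hermitian matrix $\mathrm iB$, the compression loses at most $2l$ of them. Thus $Q$ has rank at least $l^2$ for large $n$.

It follows that $|Q\eta|^2\ge l^2/2$ except with probability $e^{-cl^2}$. This is summable in $n$, because $m_n\ge\log n$. Hence, eventually, $\Lambda_n(k^*+m_n)\ge\frac14\sin^2(\frac14)\,l^2$. ∎

## Appendix C. Proof for the Stationary Likelihood Setup

We drop the common factor $(2\pi)^{-ns/2}$ from all densities.

### C.1 Upper Bounds

The density $p_\vartheta$ is the average of $\exp\ell_n((A-KC,K,C,x),\Sigma)$ over the stationary Gaussian law of $x$. Hence $\log p_\vartheta\le\ell_n^*+\Lambda_n(k)$.

At the true matrices, the initial state $x$ gives residuals $\varepsilon-v^x$, where $v^x_t=C^*(F^*)^t(x-X_0)$. Since $\rho(F^*)<1$, there is an almost surely finite random variable $M$ such that, for all $n$ and $x$,
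$$|\langle\varepsilon,v^x\rangle_n|\le M|x-X_0|,\qquad\sum_t|v_t^x|\le c|x-X_0|.\tag{8}$$
Integrating over $x$ gives $\log p_{\vartheta^*}=\ell_n^*+O(1)$ almost surely. Therefore $\Lambda_n^\circ(k)\le\Lambda_n(k)+O(1)$, uniformly in $k$. All the upper bounds of App. B carry over. For underfitting, we use the bound $-n^{1/3}+c\log\log n$ obtained in App. B.2.1.

### C.2 Lower Bound

Take $j$ and $\mathcal L$ from App. B.2.2. Consider the stationary output of the true system when its input is standard white noise plus the independent random sinusoid
$$\sigma'=\sum_{l\in\mathcal L}(y_l\phi^l+y_l'\psi^l),\qquad y_l,y_l'\ \text{i.i.d. }\mathcal N(0,\log n).$$
Let $\tilde p$ be the density of $n$ consecutive outputs.

We first check that $\tilde p$ is a limit of admissible densities. Multiply the autocovariance of $\sigma'$ at lag $h$ by $\varrho^{|h|}$, where $\varrho<1$. The resulting process is generated by $j$ damped rotations. The output then comes from a stable system of order $k^*+2j$ and has a positive definite spectral density. By (A4), its law belongs to $\Theta_k^\circ$. As $\varrho\uparrow1$, its covariance matrix converges to that of $\tilde p$, which is nonsingular. Hence $\sup_\vartheta p_\vartheta\ge\tilde p$ pointwise.

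Under $\tilde p$, the initial state is $x+x'$. Here $x$ has the true stationary law, and $x'$ is the contribution of the past sinusoid, so $|x'|\le c|(y,y')|/\sqrt n$. At the observed data,
$$\log\tilde p-\ell_n^*=\log\mathbb E_{x,y,y'}\exp\Big(\langle\varepsilon,\sigma'+v^{x+x'}\rangle_n-\tfrac12\|\sigma'+v^{x+x'}\|_n^2\Big).$$
Restrict the expectation to the set where $|x|\le1$, $|y_l-Z_l|\le1/\log n$ and $|y_l'|\le1/\log n$. Since $Z_l,Z_l'=O(\sqrt{\log n})$, this set has probability at least $(\log n)^{-c}$. On it, orthonormality and (8) show that the exponent is $\frac12\sum_{l\in\mathcal L}Z_l^2+O(1)$. By (5),
$$\Lambda_n^\circ(k)\ge j\log n-O(\log\log n).\qquad∎$$

## Appendix D. Proof for the ARMA Setup

By (A3), the candidates belong to $\Theta_k$ with $k=\max(p,q)$, $W=a/b$ and $q_F=b$. Thus Lemmas 1–6 apply. Only the pole count and the construction in the lower bound need to be checked.

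**Upper bounds.** In Step 1 of Lemma 7, the polynomials $b$ converge along a subsequence, and so do the polynomials $a=bW$. The limits satisfy $ab^*=a^*b$. By coprimality, $a=a^*g$ and $b=b^*g$ for a polynomial $g$ with $g(0)=1$ and $\deg g\le m$. This is impossible if $m<0$, and Part 1 follows as in App. B.2.1.

If $m\ge0$, the limiting spectrum consists of $k-q^*-\deg g$ points at the origin, the $q^*$ reciprocal roots of $b^*$, and the reciprocal roots of $g$. The eigenvalues that converge to the origin, or to a reciprocal root of $b^*$ in the open disc, are eventually not free. Step 2 of Lemma 7 supplies one non-free eigenvalue for each root of $b^*$ on the unit circle, counted with multiplicity. So at most $\deg g\le m$ eigenvalues are free. The upper bound follows as in App. B.2.2, with $j=\lfloor m/2\rfloor$.

**Lower bound.** Let $g=\prod_{l\in\mathcal L}(1-2z\cos\omega_l+z^2)$. The sinusoid of App. B.2.2 is $\sigma=\nu/g$ with $\deg\nu<2j$. Let $\pi^*$ represent the true initial conditions. The candidate
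$$a=a^*g,\qquad b=b^*g,\qquad\pi=\pi^*g+b^*\nu$$
has order at most $(p,q)$ and residuals $\varepsilon-\sigma$.

**Exact likelihood.** The upper bounds follow as in App. C.1. In App. C.2, white noise plus the damped sinusoid is an ARMA$(2j,2j)$ process with positive spectral density. The approximating models are therefore stationary invertible ARMA$(p^*+2j,q^*+2j)$ processes, and the lower bound applies. ∎

## Appendix E. Proof for Non-Gaussian Noise

The order is fixed throughout. Gaussianity of the data was used in three places: the estimates (2), the use of (1) in Lemma 5, and the bounds on the Fourier coefficients in App. B.2.2. We replace each of them.

### E.1 Preliminary Results

Fix $\beta\in(1/\kappa,1/4)$ and write $\bar t=\max(t,L)$. By the Borel–Cantelli lemma, the event
$$\Omega_N=\{|\varepsilon_t|\le\bar t^{\,\beta}\text{ for all }t\}$$
holds eventually. In this subsection and the next, all failure probabilities refer to the intersection with $\Omega_N$.

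**An exponential inequality.** Let $0<\eta\le1$ and $|\phi|\le\eta\bar t^{-\beta}$. The inequality $e^y\le1+y+\frac{1+\eta}2y^2$ for $|y|\le\eta$ gives
$$\mathbb E\big[e^{\phi^\top\varepsilon_t}\mathbf 1\{|\varepsilon_t|\le\bar t^{\,\beta}\}\big]\le\exp\Big(\frac{1+\eta}2|\phi|^2+c\,\bar t^{-\beta\kappa}\Big).$$
The last terms have a bounded sum over $t$. Given a predictable sequence $\phi$, set it to zero wherever it violates the bound and apply Ville's inequality. This yields
$$\mathbb P\Big(\Omega_N,\ \ |\phi_t|\le\eta\bar t^{-\beta}\ \forall t<N,\ \ \max_{n\le N}\big[\langle\varepsilon,\phi\rangle_n-\tfrac{1+\eta}2\|\phi\|_n^2\big]\ge y\Big)\le ce^{-y}.\tag{9}$$

**Fourier sums.** Let $M\in\{N,N/L^3\}$. Apply (9) with $y=cL$ to sinusoids of amplitude $\sqrt{L/M}$ supported on intervals $I\subset[0,N)$ of length at most $M$. Take a union bound over the intervals and over a frequency grid of mesh $N^{-2}$. On $\Omega_N$, passing to an arbitrary frequency costs at most $N^\beta$. Hence eventually, for all such $I$,
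$$\sup_\omega\Big|\sum_{t\in I}\varepsilon_te^{\mathrm i\omega t}\Big|\le c\sqrt{ML}.\tag{10}$$

**A pointwise bound.** Let $\|\xi\|=1$. For an entry $g$ of $v$ and $1\le h\le t/d$, the recurrence with step $h$ from Lemma 2 gives $|g_t|\le2^d\max_{1\le i\le d}|g_{t-ih}|$. Squaring and averaging over $h$ gives $|v_t|\le c(t+1)^{-1/2}$ for $d\le t<N$. The same bound is trivial for $t<d$.

Each coordinate of $(E\varepsilon)_t$ equals $\langle\varepsilon,\phi\rangle_N$ for a deterministic $\phi$ with $\|\phi\|_N\le N^{-1/2}$. Applying (9) to $\pm N^{1/2-\beta}\phi$ with $y=L^3$ bounds this coordinate by $cL^3N^{\beta-1/2}$. By homogeneity, for each fixed $\xi$ and except with probability $e^{-cL^3}$,
$$|u_t(\xi)|\le c\|\xi\|(t+1)^{-1/4}\qquad\text{for all }t<N.\tag{11}$$

### E.2 Upper Bounds

The first estimate in (2) follows from Parseval's identity and (10) with $M=N$. For the second, apply (9) to $\pm u/(L\|\xi\|)$ with $y=L^3$, which (11) permits. The third used only a comparison $\mathbb E|U|^4\le c(\mathbb E|U|^2)^2$. This holds for affine functions of the noise by the fourth moment assumption. So Lemma 4 and (3) remain true.

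In Lemma 5, inequality (11) eventually holds at all net points, and these have norm at most $2R$. Choose $T=\lceil L^{c}\rceil$ with $c$ large enough that $|u_t|\le L^{-1}\bar t^{-\beta}$ for $T\le t<N$. Apply (9) with $\eta=1/L$ and $\phi_t=u_t\mathbf 1\{t\ge T\}/(1+\eta)$. The expression in brackets is then $(G_n-G_T)/(1+\eta)$. With $\Delta_n=\sup_{\mathcal V_k}G_n$, the proof of Lemma 5 gives, eventually,
$$\sup_{\mathcal V_{k,j}(R)}G_n\le\Delta_T+j\log n+c\log\log n.\tag{12}$$

It remains to bound $\Delta_T$, which we do by iterating (12) with $j=\lfloor k/2\rfloor$. Trivially $\Delta_T\le\frac12\|\varepsilon\|_T^2=O(T)$, so $\Delta_n\le(\log n)^c$. Using this bound at time $T$ in (12) gives $\Delta_n=O(\log n)$. Hence $\Delta_T=O(\log\log n)$, and Lemma 5 holds for fixed $k$. Lemmas 6 and 7 are unchanged, so all the upper bounds follow.

### E.3 Lower Bounds

We use Lindeberg replacement with a smoothed maximum (Chatterjee, 2006; Chernozhukov et al., 2013). Assume $j\ge1$ and split the indices $l$ into $j$ groups of nearly equal size. For each group, the quantity
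$$L^{-2}\log\sum_le^{L^2Z_l}$$
is within $1/L$ of $\max_lZ_l$. Compose it with a smooth step function of width $1/L$. The third derivative of the result in any one noise coordinate is at most $L^cn^{-3/2}$.

Replacing the noise coordinates by Gaussian ones, one at a time, changes the expectation by at most $L^cn^{-1/2}$. The Gaussian calculation behind (5) therefore shows that, except with probability $L^cn^{-1/2}$, every group contains an index with
$$Z_l^2/2\ge\log n-4\log\log n .$$

In each interval $[N/2,N]$, take $O(L^3)$ sample sizes with gaps at most $N/L^3$. The failure probabilities are summable over all these sample sizes. For a general $n$, use the frequencies and coefficients of the preceding grid value $n'$.

By (10), all Fourier coefficients are $O(\sqrt L)$. The sinusoids used in Apps. B–D thus have amplitude $O(\sqrt{L/N})$. By (10) with $M=N/L^3$, the samples in $[n',n)$ change their contribution to the log-likelihood by $o(1)$. The lower bounds follow. ∎
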